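# Random Reshuffling with Momentum: Attainable Limits and Absolute Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the minimizers of a finite sum form a manifold, the limit of random reshuffling with momentum (RRM) may depend on the order of the data. We fix the initial point and ask which limits can occur and how they are distributed. For overparameterized nonlinear least squares and step sizes $\alpha_k=\alpha k^{-\gamma}$, with any $\gamma\in(0,1)$, we identify the tangent directions along which the order acts near a regular minimizer. In these directions, the permutations from epoch $k$ on can steer the limit to every point of a ball of radius $\Theta(\alpha_kf(x^k))$, and this radius is sharp. Under uniform shuffling the limit has a density in the same directions, although each epoch supplies only finitely many random bits. With $n$ samples, this generically gives a density on the manifold itself up to dimension $n(n-1)/2$ without momentum, and up to dimension $n(n-1)$ with heavy-ball or Nesterov momentum. In an example with two samples, plain reshuffling has the same limit for every order, while any positive heavy-ball momentum gives the limit a density.

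## 1 Introduction

Fitting a model with $d$ parameters to $n$ samples by least squares leads to the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i:=\tfrac12 r_i^2, \tag{1}$$

where $r_i$ is the residual on sample $i$. We consider the overparameterized case $2\le n<d$. The solutions of $r(x)=0$ then typically form a manifold of dimension $d-n$. They all fit the training data, but their predictions elsewhere differ.

In epoch $k$, random reshuffling with momentum (RRM) visits the samples according to a permutation $\pi^k$. If $i_1,i_2,\dots$ is the concatenation of $\pi^1,\pi^2,\dots$, the method starts from $y_0=y_1=x^1$ and computes

$$\hat y_t=y_t+\lambda(y_t-y_{t-1}),\qquad y_{t+1}=y_t-\alpha_k\nabla f_{i_t}(\hat y_t)+\beta(y_t-y_{t-1})\qquad(t\text{ in epoch }k). \tag{2}$$

The choices $\lambda=0$ and $\lambda=\beta$ give heavy-ball and Nesterov momentum. For $\beta=\lambda=0$ one obtains plain random reshuffling (RR).

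Qiu, Ma, and Milzarek [1, Theorem 6.3] proved that, for smooth definable objectives and suitable step sizes, RRM converges to a single point unless it escapes to infinity. Their theorem holds for *every* sequence of permutations, so it defines a map from data orders to stationary points. This paper asks: **what is the image of this map, and what law does it induce under uniform shuffling?**

The space of orders is a Cantor set. Its image could be a point, as it is for linear residuals, or a fractal. We show that, under a rank condition on the second derivatives of $r$, the image contains open sets of minimizers and the law is absolutely continuous.

### 1.1 Related work

Convergence of the iterates was established for RR by Li, Milzarek, and Qiu [2] and for RRM in [1]. Almost sure avoidance of strict saddles by RR is shown in [3]. These results do not describe where the limit falls within a continuum of minimizers.

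It is well known that exchanging two gradient steps produces a Lie bracket at second order. Expansions of this kind underlie the analyses of shuffling in [4, 5] and, with momentum, in [6, 7]. Sweeney [8] shows that momentum makes the effect of order first order over a finite window. In our setting, the effect that survives in the limit is of second order. Shumailov et al. [9] demonstrate experimentally that reordering data can manipulate a trained model. We prove that prescribed limits can be reached exactly.

In continuous time, Lie brackets govern the implicit bias and the conservation laws of gradient flows [10, 11], and momentum can destroy conservation laws [12]. Li, Wang, and Arora [13] derive a diffusion along the manifold of minimizers as the step size tends to zero. That diffusion is driven by gradient noise on the manifold, which vanishes in (1).

The closest probabilistic model is a random series $\sum_k\pm a_k$, whose law can be singular even when its support is an interval [14]. Our steering argument is a nonlinear version of Kakeya's greedy argument for subsums [15]. Our proof of absolute continuity uses the idea of conditioning, linearizing, and smoothing one scale at a time, as in Fournier and Printems [16] and Kittle [17]. We know of no earlier result showing that the limit of a shuffling method, started at a fixed point, has a density or ranges over an open set.

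### 1.2 Contributions

To each regular minimizer $x$ we attach an explicit subspace $\mathcal V(x)$ of the tangent space (Definition 2.3).

*Attainable Limits.* The limits that remain attainable at epoch $k$ fill a region of size $\Theta(\alpha_kf(x^k))$ along $\mathcal V$. Their extent across $\mathcal V$ is $o(\alpha_kf(x^k))$ (Theorem 4.1).

*Absolute Continuity.* Under uniform shuffling, every smooth observable of the limit has a density wherever its derivative has full rank on $\mathcal V$ (Theorem 5.2). The predictions on a set of test inputs are one such observable. Where $\mathcal V$ is the whole tangent space, the limit itself has a density (Corollary 5.3).

*Effect of Momentum.* Momentum doubles the number of directions available to the data order; see Table 1.

| Variant | Generic dimension of $\mathcal V$ | Limit in Example 6.1 |
|---|---|---|
| RR, or $\lambda=\frac{\beta}{1-\beta}$ | $\min\{d-n,\ n(n-1)/2\}$ | the same for every order |
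| $\beta>0$ and $0\le\lambda<\frac{\beta}{1-\beta}$ | $\min\{d-n,\ n(n-1)\}$ | has a density |

*Table 1: Dependence of the limit on the data order.*

### 1.3 Notations

Norms are Euclidean unless indicated. We write $e_i$ for the unit vectors of $\mathbb R^n$, $\mathbf 1$ for the all-ones vector, $E_i:=e_ie_i^\top$, and $\circ$ for the entrywise product of matrices. A *word* is a finite sequence of permutations of $\{1,\dots,n\}$, and an *order* is an infinite one. A function of several variables has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of the variables.

## 2 Algorithm and assumptions

Epoch $k$ of (2) begins at iteration $t_k:=(k-1)n+1$, and $x^k:=y_{t_k}$. For other sequences too, a superscript $k$ denotes the value at $t_k$. The initial point $x^1$ is deterministic.

**Assumption 2.1.**

- **(A.a)** The map $r=(r_1,\dots,r_n)$ is $C^3$, each $\nabla f_i$ is $L$-Lipschitz, and $f(x^1)>0$.
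- **(A.b)** We have $\beta\in[0,1)$, $\lambda\in[0,\frac\beta{1-\beta}]$, and $\alpha_k=\alpha k^{-\gamma}$, where $\gamma\in(0,1)$ and $0<\alpha\le\frac{(1-\beta)^2}{4L}$.
- **(A.c)** The permutations $\pi^1,\pi^2,\dots$ are independent and uniformly distributed.

The bound on $\alpha$ is implied by the step size bound used in [1]. As in [1], we set $\chi:=1-\lambda(1-\beta)/\beta\in[0,1]$ if $\beta>0$, and $\chi:=0$ if $\beta=0$. Heavy-ball and Nesterov momentum both have $\chi>0$.

Let $J(x):=Dr(x)$ and $G(x):=J(x)J(x)^\top$, and let $P(x)$ be the orthogonal projector onto $\ker J(x)$.

**Definition 2.2 (Regular minimizers).** A point $x$ with $r(x)=0$ is *regular* if the smallest eigenvalue of $G(x)$ is positive and simple, and its unit eigenvector $v(x)$ has no zero entry. The set of regular points is denoted by $\mathcal M$.

These conditions are open, and they hold for almost every Jacobian. The set $\mathcal M$ is a manifold of dimension $d-n$ with tangent spaces $T_x\mathcal M=\ker J(x)$.

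**Definition 2.3 (Steerable directions).** For $S\in\mathbb R^{n\times n}$ let $\mathcal T_x(S):=\sum_{i,j}S_{ij}P(x)\nabla^2r_i(x)\nabla r_j(x)$. Set

$$\mathcal W:=\begin{cases}\{W\in\mathbb R^{n\times n}:W+W^\top=0\}&\text{if }\chi=0,\\ \{W\in\mathbb R^{n\times n}:(W+W^\top)\mathbf 1=0\}&\text{if }\chi>0,\end{cases}$$

and, for $x\in\mathcal M$,

$$\mathcal V(x):=\big\{\mathcal T_x\big(W\circ v(x)v(x)^\top\big):W\in\mathcal W\big\}\subseteq T_x\mathcal M .$$

For $\chi=0$, the space $\mathcal V(x)$ is spanned by the tangential parts of the brackets $\nabla^2r_i\nabla r_j-\nabla^2r_j\nabla r_i$. For $\chi>0$ it contains them. Hence $\mathcal V(x)=T_x\mathcal M$ whenever the gradients $\nabla r_i$ and their brackets span $\mathbb R^d$.

Given $J(x)$, the tangent vectors $P\nabla^2r_i\nabla r_j$ can be prescribed freely through the Hessians. So for Hessians outside a proper algebraic set, $\dim\mathcal V(x)=\min\{d-n,\dim\mathcal W\}$. This is the generic dimension in Table 1.

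Let $\Omega^*$ be the set of orders $\pi$ for which $\{x^k\}_k$ converges to a point $x^*(\pi)\in\mathcal M$. We call $\pi\in\Omega^*$ *aligned* if the distance from $r(x^k)/\|r(x^k)\|$ to $\{\pm v(x^*(\pi))\}$ tends to zero. Proposition 5.1 shows that almost every order in $\Omega^*$ is aligned.

## 3 Challenges and basic properties

### 3.1 Challenges and motivation

Three features of the problem shape the analysis.

- *Discrete, vanishing noise.* The iterate $x^k$ takes finitely many values, and the noise decays with the loss. A density can only come from infinitely many epochs, each acting at its own scale.
- *Dependence on the future.* Reordering an epoch changes the residual and hence all later steps. This indirect effect on the limit is as large as the direct one, and we must rule out a cancellation.
- *Interaction between epochs.* With momentum, neighboring permutations interact at leading order. Distant ones interact at higher order, and for small $\gamma$ these terms are too large to discard.

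### 3.2 Proxy iterates and local stability

We use the proxy iterates of [1] at every inner step. Let $\eta_k:=\alpha_k/(1-\beta)$, and let $h_t:=\eta_k$ for $t$ in epoch $k$. Set

$$w_t:=-\tfrac{\beta}{1-\beta}(y_t-y_{t-1}),\qquad z_t:=y_t-w_t,\qquad g_t:=\nabla f_{i_t}(\hat y_t).$$

Then $w_1=0$, and (2) becomes

$$\hat y_t=z_t+\chi w_t,\qquad z_{t+1}=z_t-h_tg_t,\qquad w_{t+1}=\beta(w_t+h_tg_t). \tag{3}$$

We also write

$$\phi_t:=\|r(z_t)\|_\infty/\sqrt L,\qquad \varrho_k:=\|r(z^k)\|,\qquad \kappa_k:=\eta_k^2\varrho_k^2 .$$

Conditions (A.a)–(A.b) are in force throughout. The constants in the next two lemmas do not depend on $\alpha$, on $x^1$, or on the order.

**Lemma 3.1 (Momentum buffer).** *For all $t$ we have $\phi_t>0$, $\|g_t\|\le2L\phi_t$, and $\|w_t\|\le Ch_t\phi_t$. If $z_t$ lies in a given compact set on which $G$ is invertible, then also $\|P(z_t)w_t\|\le C\phi_t^2$.*

*Proof.* The standard bound $\|\nabla f_i\|^2\le2Lf_i$ gives $\|\nabla r_i\|\le\sqrt L$ on the closure of $\{r_i\ne0\}$. Elsewhere $\nabla r_i=0$. Thus $\phi_t$ is a $1$-Lipschitz function of $z_t$.

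Let $\vartheta:=\frac{1+\beta}2$ and suppose that $\|w_t\|\le\phi_t$, which holds for $t=1$. Then $|r_{i_t}(\hat y_t)|\le2\sqrt L\phi_t$, so $\|g_t\|\le2L\phi_t$ and $h_t\|g_t\|\le\frac{1-\beta}2\phi_t$. Therefore

$$\|w_{t+1}\|\le\tfrac{\beta(3-\beta)}2\phi_t\le\vartheta\phi_t\le\phi_{t+1}.$$

By induction these bounds hold for all $t$. For $s<t$ they give

$$\phi_s\le\vartheta^{s-t}\phi_t,\qquad\|\hat y_s-z_t\|\le(1+t-s)\vartheta^{s-t}\phi_t .$$

Now use $w_t=\sum_{s<t}\beta^{t-s}h_sg_s$, together with $h_s\le(1+t-s)h_t$ and $\beta<\vartheta^2$. This yields $\|w_t\|\le Ch_t\phi_t$. Since $P(z_t)\nabla r_i(z_t)=0$ and $\nabla r_i$ is bounded and $C^1$, we also have $\|P(z_t)g_s\|\le C\phi_s\|\hat y_s-z_t\|$. The same summation proves the last claim. ∎

**Lemma 3.2 (Local stability).** *For $\bar x\in\mathcal M$ there are $\delta,\mu_0,C>0$ with the following property. Suppose that $\|z^k-\bar x\|\le\delta$ and $\eta_k\le\delta$. Then, for every choice of the remaining permutations and all $l\ge k$, we have $G(z^l)\succeq2\mu_0I$ and*

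$$r(z^{l+1})=(I-\eta_lG(z^l))r(z^l)+O(\eta_l^2\varrho_l),\qquad(1-C\eta_l)\varrho_l\le\varrho_{l+1}\le(1-\mu_0\eta_l)\varrho_l. \tag{4}$$

*Moreover, $\sum_{l\ge k}\eta_l\varrho_l\le\varrho_k/\mu_0$. The points $z_t,y_t,\hat y_t$ with $t\ge t_k$ stay within $C\varrho_k$ of $z^k$ and converge to a common point of $\mathcal M$.*

*Proof.* Choose a closed ball around $\bar x$ on which $G\succeq2\mu_0I$ and all zeros of $r$ are regular. Suppose that $z^l$ lies in this ball. By Lemma 3.1, all points of epoch $l$ are within $C\eta_l\varrho_l$ of $z^l$. Each sample is used once, so

$$z^{l+1}=z^l-\eta_lJ(z^l)^\top r(z^l)+O(\eta_l^2\varrho_l).$$

Taylor expansion gives (4) for small $\delta$. Telescoping the last inequality in (4) bounds $\sum\eta_l\varrho_l$, and so bounds the total displacement by $C\varrho_k=O(\delta)$. For small $\delta$, the iterates therefore never leave the ball and they converge. The limit is a zero of $r$ because $\sum_l\eta_l=\infty$. ∎

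In particular, if $x^1$ is close to a regular minimizer and $\alpha$ is small, then every order belongs to $\Omega^*$.

**Conventions.** Fix $\bar\pi\in\Omega^*$ with limit $\bar x$. Put $\bar G:=G(\bar x)$ and $\bar v:=v(\bar x)$, and let $\mu_1<\mu_2$ be the two smallest eigenvalues of $\bar G$. The *cylinder* $\mathcal Z_k$ is the set of orders that agree with $\bar\pi$ before epoch $k$.

All estimates below are uniform over $\pi\in\mathcal Z_{k_0}$ and $k\ge k_0$, where $k_0$ is large, and $o(\cdot)$ refers to $k_0\to\infty$. Unlabelled constants do not depend on the word lengths $m$ and $N$ that appear later. The two lemmas and $\gamma<1$ give $\mathcal Z_{k_0}\subseteq\Omega^*$ and

$$\begin{gathered}z^k=\bar x+o(1),\qquad r(x^k)=r(z^k)+o(\varrho_k),\\ \eta_{k+1}\ge(1-C\eta_k)\eta_k,\qquad\varrho_k\le C_A\eta_k^A\quad\text{for every }A>0.\end{gathered} \tag{5}$$

In particular, $\eta_k\varrho_k^2$ is comparable to $\alpha_kf(x^k)$.

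Let $\tau_k\in[0,\infty]$ be the tangent of the angle between $r(z^k)$ and the line $\mathbb R\bar v$. Splitting (4) along $\bar v$ and $\bar v^\perp$ shows that

$$\tau_{k+1}\le(1-(\mu_2-\mu_1)\eta_k)\tau_k+o(\eta_k)\qquad\text{whenever }\tau_k\le2. \tag{6}$$

So for fixed $\epsilon\in(0,1]$ and large $k_0$, the inequality $\tau_k\le\epsilon$ persists once it holds. If $\bar\pi$ is aligned, it follows that $\tau_k=o(1)$. Conversely, $\bar\pi$ is aligned if $\tau_k\le2$ along $\bar\pi$ for all large $k$.

### 3.3 The effect of reordering

For a word $\sigma$ with index sequence $i_1,i_2,\dots$, define

$$W(\sigma):=\sum_{s<t}(1-\chi\beta^{t-s})\,e_{i_t}e_{i_s}^\top .$$

Each permutation contains each index once. Hence pairs $(s,t)$ from different epochs contribute to a difference $W(\sigma)-W(\sigma')$ only through the weights $\chi\beta^{t-s}$. Summing geometric series gives two facts.

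- **(L1)** Changing one permutation of a word changes $W$ by $O(1)$.
- **(L2)** Suppose that two words of equal length agree in their first $m$ and last $m$ permutations. Attaching the same permutations to both, on either side, changes the difference of their matrices by $O(\beta^m)$.

Now let $\sigma,\sigma'$ be two-sided infinite sequences of permutations that differ only at position $0$. By (L2), the difference of the matrices of their restrictions to $[-m,m]$ converges as $m\to\infty$. Denote the limit by $\Delta(\sigma,\sigma')$.

**Lemma 3.3 (Span of the reorderings).** *The matrices $\Delta(\sigma,\sigma')$ span $\mathcal W$.*

*Proof.* Adjacent transpositions generate all permutations. So it suffices to consider pairs where $\sigma$ has $(i_t,i_{t+1})=(i,j)$ and $\sigma'$ has $(j,i)$. Put $e:=e_i-e_j$ and

$$\theta_-:=(1-\beta)\sum_{s\ge1}\beta^se_{i_{t-s}},\qquad\theta_+:=(1-\beta)\sum_{s\ge1}\beta^se_{i_{t+1+s}}.$$

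Collecting the terms that involve $t$ or $t+1$ gives

$$\Delta=(1-\chi\beta)(e_je_i^\top-e_ie_j^\top)+\chi(\theta_+e^\top-e\,\theta_-^\top).$$

This settles the case $\chi=0$.

Let $\chi>0$, so that $\beta>0$. Since $\mathbf 1^\top\theta_\pm=\beta$, we have $\Delta\mathbf 1=-e$ and $\Delta^\top\mathbf 1=e$. Thus $\Delta\in\mathcal W$. A transposition in an earlier epoch changes $\theta_-$ by a nonzero multiple of any prescribed $e_{i'}-e_{j'}$. The span therefore contains all matrices $(e_i-e_j)(e_{i'}-e_{j'})^\top$, and hence all matrices with zero row and column sums. These form the kernel of the map $W\mapsto W\mathbf 1$ from $\mathcal W$ to $\mathbf 1^\perp$. The vectors $\Delta\mathbf 1$ span $\mathbf 1^\perp$, which completes the proof. ∎

Fix pairs $(\sigma_a,\sigma_a')$, $a=1,\dots,K$, whose matrices $\Delta_a$ form a basis of $\mathcal W$. Their restrictions to $[-m,m]$ are called *test words*. By (L2), replacing the test word $\sigma_a'$ by $\sigma_a$ inside any word changes $W$ by

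$$\Delta_a+O(\beta^m). \tag{7}$$

The next proposition is the main estimate of the paper.

**Proposition 3.4 (Reordering estimate).** *Let $k_0$ be large, let $k\ge k_0$, and let $\pi,\pi'\in\mathcal Z_{k_0}$ agree before epoch $k$.*

*(a) We have $\|x^*(\pi)-x^*(\pi')\|\le C\eta_k\varrho_k^2$.*

*(b) There is a linear map $\mathcal B_k:\mathbb R^{n\times n}\to\mathbb R^d$ of norm at most $C$, determined by the permutations before epoch $k$, with the following property. Let $m\ge1$ and $2m<N\le1/\eta_k$, and suppose that $\pi,\pi'$ differ only in epochs $k+m,\dots,k+N-m-1$. Then*

$$x^*(\pi)-x^*(\pi')=\kappa_k\big[\mathcal B_k\Delta+O(N^3\eta_k+\beta^m)\big],$$

*where $\Delta:=W(\pi^k,\dots,\pi^{k+N-1})-W(\pi'^k,\dots,\pi'^{k+N-1})$.*

*(c) If $\bar\pi$ is aligned, then $\mathcal B_k=\bar{\mathcal B}+o(1)$ for a linear map $\bar{\mathcal B}$ with $\bar{\mathcal B}\mathcal W=\mathcal V(\bar x)$.*

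*(d) For every $A>0$ there are $D$ and $C_A$ with the following property. Let $N\le\eta_k^{-1/2}$ and fix all permutations except $\pi^k,\dots,\pi^{k+N-1}$. As a function of these $N$ variables, $x^*$ is uniformly within $C_A\eta_k^A\kappa_k$ of a function of degree at most $D$.*

The proof is given in Appendix C. It expresses the limit, up to an error $O(\varrho_k^3)$, as a quadratic functional of the linearized iteration. By (5), this error is smaller than $\kappa_k$ by every power of $\eta_k$.

## 4 Attainable limits

Let $\mathcal L_k:=\{x^*(\pi):\pi\in\mathcal Z_k\}$ be the set of limits that can still be reached at the start of epoch $k$.

**Theorem 4.1 (Attainable limits).** *Assume (A.a)–(A.b). Let $\bar\pi$ be an aligned order with iterates $\{x^k\}_k$ and limit $\bar x$.*

*(a) For all large $k$, the set $\mathcal L_k$ lies within distance $C\alpha_kf(x^k)$ of $\bar x$. Moreover,*

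$$\sup_{x\in\mathcal L_k}\operatorname{dist}(x-\bar x,\mathcal V(\bar x))=o(\alpha_kf(x^k)),\qquad k\to\infty .$$

*(b) Let $\Psi:\mathbb R^d\to\mathbb R^p$ be $C^2$ with $D\Psi(\bar x)\mathcal V(\bar x)=\mathbb R^p$. There is $c>0$ such that, for all large $k$, the set $\Psi(\mathcal L_k)$ contains a ball of radius $c\,\alpha_kf(x^k)$.*

**Remark 4.2.** By part (a), the radius in (b) is optimal up to a constant, and the rank condition in (b) is necessary for a ball of that size.

*Proof.* *Step 1: Outer bounds.* The first claim is Proposition 3.4 (a).

For the second, fix $m$, set $k_0=k-m$, and take $\pi\in\mathcal Z_k$. Let $\pi_{(l)}$ be the order that follows $\pi$ before epoch $l$ and $\bar\pi$ from then on. Then $\pi_{(k)}=\bar\pi$, and $x^*(\pi_{(l)})\to x^*(\pi)$ by Proposition 3.4 (a).

The orders $\pi_{(l+1)}$ and $\pi_{(l)}$ differ only in epoch $l$. Apply Proposition 3.4 (b)–(c) at epoch $l-m$ with $N=2m+1$. By (L1), (L2), and Lemma 3.3, the matrix $\Delta$ is bounded and lies within $O(\beta^m)$ of $\mathcal W$. Hence

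$$\operatorname{dist}\big(x^*(\pi_{(l+1)})-x^*(\pi_{(l)}),\mathcal V(\bar x)\big)\le(C\beta^m+o(1))\,\kappa_{l-m},$$

where $\kappa_{l-m}$ is evaluated along $\pi$. Lemma 3.2 and (5) give $\sum_{l\ge k}\kappa_{l-m}\le C\eta_k\varrho_k^2$ for large $k$. Sum over $l$, let $k\to\infty$, and then let $m\to\infty$. This proves (a).

*Step 2: Passing to the observable.* Put $X:=\Psi(x^*)$ and $\mathcal C_l:=D\Psi(z^l)\mathcal B_l$. If two orders agree before epoch $l$, their limits lie within $C\varrho_l$ of $z^l$ and within $C\varrho_l^2$ of each other. Thus

$$X(\pi)-X(\pi')=D\Psi(z^l)[x^*(\pi)-x^*(\pi')]+O(\varrho_l^3). \tag{8}$$

By (5), parts (a), (b), and (d) of Proposition 3.4 therefore hold for $X$, with $\mathcal C_l$ in place of $\mathcal B_l$. By part (c) and the rank condition, there is $c_0>0$ such that, for large $k_0$ and $l\ge k_0$,

$$\max_a|\langle\zeta,\mathcal C_l\Delta_a\rangle|\ge2c_0\|\zeta\|\qquad\text{for all }\zeta\in\mathbb R^p. \tag{9}$$

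*Step 3: One correction.* Take $k_0=k$ and divide the epochs from $k$ on into rounds of length $M:=2K(2m+1)$. The *default* content of a round is the concatenation of all $2K$ test words.

Consider a default round that starts at epoch $l$. By (7), replacing one of its test words by the partner word changes $X$ by

$$\kappa_l\big[\pm\mathcal C_l\Delta_a+O(\beta^m)+o(1)\big].$$

Every index $a$ and both signs are available. Fix $m$, and then take $k$ large, so that the error in the bracket has norm at most $c_0$. By (9), for every $e\in\mathbb R^p$ some replacement produces a change $\kappa_l\zeta$ with $\langle\zeta,e\rangle\le-c_0\|e\|$ and $\|\zeta\|\le C_0$. Expanding the square gives

$$\|e+\kappa_l\zeta\|\le\|e\|-\tfrac{c_0}2\kappa_l\qquad\text{if }\|e\|\ge C_0^2\kappa_l/c_0. \tag{10}$$

*Step 4: Reaching the target.* Let $\Theta_l:=\eta_l\varrho_l^2$. By (4)–(5), we have $\Theta_{l+M}\ge\Theta_l-C_M\kappa_l$ for every content of the round. Set $\theta:=c_0/(2C_M)$.

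Start with the order whose rounds are all default. Choose any target within $\theta\Theta_k$ of its value of $X$. We process the rounds in turn, and write $e$ for the current value of $X$ minus the target.

We claim that $\|e\|\le\theta\Theta_l$ can be maintained at the start $l$ of each round. If $\|e\|\ge C_0^2\kappa_l/c_0$, make the replacement in (10). The new error is at most $\theta\Theta_l-\frac{c_0}2\kappa_l\le\theta\Theta_{l+M}$. Otherwise keep the default. Then $\|e\|\le C_0^2\eta_l\Theta_l/c_0\le\theta\Theta_{l+M}$, because $k$ is large.

Each round is modified at most once, so the procedure defines an order in $\mathcal Z_k$. Since $\Theta_l\to0$, Proposition 3.4 (a) shows that its value of $X$ equals the target. ∎

## 5 Absolute continuity

We now let the permutations be random. The first result shows that Theorem 4.1 applies to almost every run that converges to a regular minimizer.

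**Proposition 5.1 (Alignment).** *Under (A.a)–(A.c), almost every order in $\Omega^*$ is aligned.*

This is a non-convergence statement for unstable directions, in the spirit of Pemantle [18]. A direct proof is given in Appendix D.

**Theorem 5.2 (Absolute continuity).** *Assume (A.a)–(A.c). Let $\Psi:\mathbb R^d\to\mathbb R^p$ be $C^2$, and let*

$$\mathcal M_\Psi:=\{x\in\mathcal M:D\Psi(x)\mathcal V(x)=\mathbb R^p\}.$$

*For every Borel set $Z\subseteq\mathbb R^p$ of Lebesgue measure zero,*

$$\mathbb P\big(\{x^k\}_k\text{ converges to a point }x^*\in\mathcal M_\Psi\text{ with }\Psi(x^*)\in Z\big)=0 .$$

**Corollary 5.3 (Density on the manifold).** *Assume (A.a)–(A.c), and let $\mathcal M^\circ:=\{x\in\mathcal M:\mathcal V(x)=T_x\mathcal M\}$.*

*(a) On $\mathcal M^\circ$, the law of $x^*$ is absolutely continuous with respect to surface measure. More generally, for $p\ge1$, its restriction to $\{\dim\mathcal V\ge p\}$ gives no mass to sets of zero $p$-dimensional Hausdorff measure.*

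*(b) Every attainable limit in $\mathcal M^\circ$ lies in the closure of the interior, relative to $\mathcal M$, of the set of attainable limits.*

*Proof.* The set $\{\dim\mathcal V\ge p\}$ is covered by the sets $\mathcal M_\Psi$, where $\Psi$ ranges over the coordinate projections onto $\mathbb R^p$. These maps send sets of zero $p$-dimensional measure to Lebesgue null sets. So (a) follows from Theorem 5.2.

For (b), let $\bar\pi$ have its limit in the relatively open set $\mathcal M^\circ$. Each cylinder $\mathcal Z_k$ has positive probability. By Proposition 5.1, it contains an aligned order when $k$ is large. The limit $x$ of this order lies in $\mathcal M^\circ$ and is as close to $\bar x$ as we wish. Apply Theorem 4.1 to this order, with $\Psi$ the orthogonal projection onto $T_x\mathcal M$. Since $\Psi$ is a chart of $\mathcal M$ near $x$, there are open sets of attainable limits arbitrarily close to $x$. ∎

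### 5.1 Proof of Theorem 5.2

For each small spatial scale, we select epochs whose influence on the limit has that size. We show that they smooth the law at that scale, with errors that are summable over all scales.

*Step 1: Localization.* There are only countably many cylinders. By Proposition 5.1, it suffices to fix an aligned $\bar\pi$ with $\bar x\in\mathcal M_\Psi$, and to show that the law $\nu$ of $X=\Psi(x^*)$ conditional on $\mathcal Z_{k_0}$ is absolutely continuous for some $k_0$.

We use (8) and (9). Fix $m$ so large that $\mathcal C_k$ maps the error term in (7) to a vector of norm at most $c_0$. Take $k_0$ so large that also $\kappa_{k+1}\ge\kappa_k/2$ for $k\ge k_0$.

Let $\varphi$ be a Schwartz function on $\mathbb R^p$ whose Fourier transform equals $1$ for $\|\zeta\|\le1$ and $0$ for $\|\zeta\|\ge2$. Put $\varphi_\ell:=2^{\ell p}\varphi(2^\ell\,\cdot)$ and $\psi:=\varphi_1-\varphi_0$. We will prove that, for large $\ell$,

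$$\|\nu*\varphi_{\ell+1}-\nu*\varphi_\ell\|_{L^1}=\big\|\mathbb E\,\psi(\cdot-2^\ell X)\big\|_{L^1}=O(\ell^{-2}). \tag{11}$$

Then $\nu*\varphi_\ell$ converges in $L^1$. It also converges to $\nu$ as a distribution, so $\nu$ has a density.

*Step 2: Choice of epochs.* Let $\theta\in(0,1]$ be a constant to be fixed below. Let $k\ge k_0$ be the first epoch with $\kappa_k\le\theta2^{-\ell}$. For large $\ell$ we have

$$\theta/2\le2^\ell\kappa_k\le\theta,\qquad k\ge\ell/2 .$$

Whether a given epoch is the first such epoch depends only on earlier permutations. Condition on $k$ and on these permutations. The later ones remain independent and uniform.

Write $\eta:=\eta_k$ and $N:=\lceil\eta^{-1/20}\rceil$. Starting at epoch $k$, mark $N$ blocks of $2m+1$ epochs each, with gaps of $N$ epochs before, between, and after them. The resulting window has length $N'\le2N^2\le\eta^{-1/2}$. Condition also on all permutations outside the blocks, including the entire future. The contents $\omega_1,\dots,\omega_N$ of the blocks are independent uniform words.

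*Step 3: An independent sum.* Fix a reference content for each block. Let $W_j(\omega_j)$ be the change in the matrix of the window when only block $j$ is changed from its reference content to $\omega_j$. By (L1), $\|W_j\|\le Cm$. By (L2), changing all blocks changes the matrix by $\sum_jW_j+O(N\beta^N)$.

Apply Proposition 3.4 (b) with $(N',N)$ in place of $(N,m)$. This gives

$$2^\ell X=X_0+\sum_{j=1}^NU_j+R,\qquad U_j:=2^\ell\kappa_k\,\mathcal C_kW_j(\omega_j),$$

where $X_0$ is constant under our conditioning and

$$\|R\|\le C(N^6\eta+N\beta^N)\le\eta^{1/2}.$$

Fix $\theta$, independently of $\ell$, so small that $\|U_j\|\le\frac14$. Let $1\le\|\zeta\|\le4$. The variable $\langle\zeta,U_j\rangle$ takes values in $[-1,1]$. By (7) and (9), two of its values differ by at least $c_0\theta/2$, and each has probability at least $(n!)^{-2m-1}$. If $U_j'$ is an independent copy of $U_j$, it follows that

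$$\big|\mathbb E\,e^{\mathrm i\langle\zeta,U_j\rangle}\big|^2=\mathbb E\cos\langle\zeta,U_j-U_j'\rangle\le e^{-2c},$$

where $c>0$ does not depend on $\ell$, $j$, $\zeta$, or the conditioning.

*Step 4: The interaction term.* Set $A:=\lceil2/\gamma\rceil$. By Proposition 3.4 (d) and (8), we have $R=\tilde R+O(\eta^A)$, where $\tilde R$ has bounded degree in $\omega_1,\dots,\omega_N$. In particular, $\|\tilde R\|\le2\eta^{1/2}$.

Replacing $R$ by $\tilde R$ changes $\psi(\cdot-2^\ell X)$ by $O(\eta^A)$ in $L^1$. Lemma A.1 with $B=2A$ then bounds the $L^1$ norm of its conditional expectation by

$$O\big(\eta^A+N^{O(1)}e^{-cN}\big)=O(\eta^A)=O(\ell^{-2}).$$

This bound is uniform in the conditioning. Averaging proves (11). ∎

## 6 Examples

**Example 6.1 (Momentum creates a density).** Let $n=2$ and $d=3$. Near $\bar x=(1,1,1)$, set

$$r_1(x)=\tfrac12(x_1^2+x_3^2)-1,\qquad r_2(x)=\tfrac12(x_2^2+x_3^2)-1 .$$

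Multiply $r$ by a smooth cutoff that equals $1$ near $\bar x$, so that the gradients $\nabla f_i$ are Lipschitz. The matrix $\bar G$ has eigenvalues $1$ and $3$, and $\bar v=(1,-1)/\sqrt2$. So $\bar x$ is regular, and its tangent line is spanned by $(1,1,-1)$. Take $x^1$ close to $\bar x$ with $f(x^1)>0$, and take $\alpha$ small. By Lemma 3.2, every order converges to a point near $\bar x$.

If $\chi=0$, step $t$ of (3) multiplies the coordinates $i_t$ and $3$ of $z_t$ by the same factor. The function $x_1x_2/x_3$ is therefore exactly conserved along $\{z_t\}_t$. It is a local coordinate on $\mathcal M$, so *all orders have the same limit*.

If $\chi>0$, then $W=(e_1-e_2)(e_1-e_2)^\top$ belongs to $\mathcal W$, and

$$\mathcal T_{\bar x}(W\circ\bar v\bar v^\top)=\tfrac12P(\bar x)(1,1,4)^\top\ne0 .$$

Thus $\bar x\in\mathcal M^\circ$. By Corollary 5.3, *the limits contain an arc, and their law has a density*.

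**Example 6.2 (A network with quadratically many neurons).** Choose inputs $0<a_1<\dots<a_n$ such that the numbers $a_i$ and $a_i+a_j$, $i<j$, are all distinct. For labels $b_i$, let

$$r_i(x)=\sum_{h=1}^d\mathsf s(a_ix_h)-b_i,\qquad n<d\le\tfrac{n(n+1)}2 .$$

Here $\mathsf s$ is a smooth activation that equals $\exp$ on $(-\infty,R]$ and is eventually constant, so the gradients $\nabla f_i$ are Lipschitz. We claim that every zero of $r$ with distinct coordinates and $\max_{i,h}a_ix_h<R$ lies in $\mathcal M^\circ$, with or without momentum.

We use the classical fact that all minors of $(e^{a_ix_h})_{i,h}$ are positive when both sequences are increasing [19]. After sorting the coordinates, the Cauchy–Binet formula shows that all minors of $G$ are positive. Hence the matrix with entries $(-1)^{i+j}(G^{-1})_{ij}$ is entrywise positive, and Perron's theorem gives regularity. The brackets are

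$$a_ia_j(a_i-a_j)\big(e^{(a_i+a_j)x_h}\big)_h .$$

By the same classical fact, they span $\mathbb R^d$ together with the gradients.

**Remark 6.3 (Large constant steps).** Some restriction on the step sizes is needed. Suppose that $r(\bar x)=0$ and $G(\bar x)$ is close to $I$. Run RR with $\alpha_k\equiv\frac12$ from a point near $\bar x$. Each epoch shrinks the residual by a factor of at most $\frac35$, so the limit is within $C(\frac35)^k$ of $x^k$. Since $x^k$ takes at most $(n!)^{k-1}$ values, the set of limits has Hausdorff dimension at most $2\log n!$. For $d-n=n(n-1)/2$ and large $n$, it is a null set even if $\bar x\in\mathcal M^\circ$.

## 7 Conclusion and future directions

Near a regular minimizer, the data order can move the limit of RRM throughout a region whose size is the step size times the training loss. The directions of this region are explicit, and momentum enlarges them. Under uniform shuffling the limit has a density in these directions.

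Several questions remain open. The rank condition is necessary for the ball in Theorem 4.1 (b), but we do not claim that it is necessary for a density. Terms of higher order may give a density on all of $\mathcal M$ when $d-n>\dim\mathcal W$, where our results control only lower-dimensional observables. We have also not treated mini-batches, the endpoint $\gamma=1$, or the smoothness of the density. For small constant steps the scales $\kappa_k$ decay geometrically, and the problem resembles that of Bernoulli convolutions with parameter close to one [14].

## Appendix A. Preparatory tools

**Lemma A.1 (Smoothing with a perturbation of low degree).** *Let $\psi$ be a Schwartz function on $\mathbb R^p$ whose Fourier transform is supported in $\{1\le\|\zeta\|\le4\}$. Let $\omega_1,\dots,\omega_N$ be independent. Suppose that $U_j=U_j(\omega_j)$ satisfies $\|U_j\|\le1$, and that $|\mathbb Ee^{\mathrm i\langle\zeta,U_j\rangle}|\le e^{-c}$ on this annulus. Let $R(\omega_1,\dots,\omega_N)$ have degree at most $D$ and satisfy $\|R\|\le\epsilon\le1$. Then, for every $B\in\mathbb N$,*

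$$\Big\|\mathbb E\,\psi\Big(\cdot-\sum_jU_j-R\Big)\Big\|_{L^1}\le C\big(\epsilon^B+N^{DB+2p}e^{-cN}\big),$$

*where $C$ depends only on $\psi,c,D,B$.*

*Proof.* Let $U:=\sum_jU_j$ and expand $\psi(\cdot-U-R)$ in $R$ to order $B-1$. The remainder is $O(\epsilon^B)$ in $L^1$. It remains to bound the terms $\mathbb E[F\,\psi'(\cdot-U)]$, where $\psi'$ is a partial derivative of $\psi$ and $F$ is a monomial in $R$. Each such $F$ has degree at most $DB$ and satisfies $|F|\le1$.

The Hoeffding decomposition of $F$ reads

$$F=\sum_{|I|\le DB}F_I,\qquad F_I:=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[F\mid\omega_j,\ j\in I'].$$

It has $O(N^{DB})$ terms, and $|F_I|\le2^{DB}$. By independence,

$$\|\mathbb E[F_I\psi'(\cdot-U)]\|_{L^1}\le2^{DB}\|\psi_I\|_{L^1},\qquad\psi_I:=\mathbb E\,\psi'\Big(\cdot-\sum_{j\notin I}U_j\Big).$$

The Fourier transform of $\psi_I$ is $\widehat{\psi'}$ times a product of at least $N-DB$ characteristic functions, all of whose partial derivatives are bounded by $1$. By the product rule, its derivatives of order at most $2p$ are $O(N^{2p}e^{-cN})$ and are supported in the annulus. Fourier inversion gives

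$$|\psi_I(y)|\le CN^{2p}e^{-cN}(1+\|y\|^2)^{-p}.$$

Integrating in $y$ finishes the proof. ∎

## Appendix B. Key lemmas

Fix $k\ge k_0$ and the permutations before epoch $k$. Abbreviate $\eta:=\eta_k$, $\varrho:=\varrho_k$, and $u:=r(z^k)$. Let $J,G,P,\mathcal T$ be evaluated at $z^k$.

The *linear model* is the following recursion for $\xi_t=(c_t,b_t)\in\mathbb R^n\times\mathbb R^n$, $t\ge t_k$:

$$\hat c_t:=c_t+\chi b_t,\qquad q_t:=E_{i_t}G\hat c_t,\qquad c_{t+1}=c_t-h_tq_t,\qquad b_{t+1}=\beta(b_t+h_tq_t). \tag{12}$$

We also define the matrix-valued quadratic form

$$Q(c):=\int_0^\infty Ge^{-sG}cc^\top e^{-sG}\,ds .$$

Differentiating $Q(e^{-sG}c)$ at $s=0$ gives $DQ(c)[Gc]=Gcc^\top$.

**Lemma B.1 (Linear model).** *Every solution of (12) has the following properties.*

*(a) Over one epoch,*

$$c^{l+1}=(I-\eta_lG)c^l+O(\eta_l^2\|c^l\|+\eta_l\|b^l\|),\qquad\|b^{l+1}\|\le\beta\|b^l\|+C\eta_l\|\xi^l\|.$$

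*(b) A solution started at any iteration $s$ tends to zero and satisfies*

$$\sup_{t\ge s}\|\xi_t\|+\sum_{t\ge s}h_t\|\xi_t\|+\sum_{t\ge s}\|b_t\|\le C\|\xi_s\|.$$

*(c) We have $\sum_{t\ge t_l}h_tq_t\hat c_t^\top=Q(c^l)+R_l(\xi^l)$, where $R_l$ is a quadratic form of norm at most $C\eta_l$. It depends only on $G$, $l$, and the permutations from epoch $l$ on.*

*Proof.* Within epoch $l$ we have $\hat c_t=c^l+O(\eta_l\|c^l\|+\|b^l\|)$, and the matrices $E_{i_t}$ sum to $I$. This gives (a).

For a small fixed $\epsilon>0$ and large $k_0$, part (a) and $G\succeq2\mu_0I$ show that $\|c^l\|+\epsilon\|b^l\|$ contracts by the factor $1-\mu_0\eta_l$ in epoch $l$. An incomplete first epoch costs only a constant factor. This proves convergence to zero and bounds the first two terms in (b). The third is bounded because $(1-\beta)\sum\|b_t\|\le\|b_s\|+\sum h_t\|q_t\|$.

For (c), consider the sum of $h_tq_t\hat c_t^\top$ over an epoch $j\ge l$, and the difference $Q(c^j)-Q(c^{j+1})$. Both equal

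$$\eta_jGc^j(c^j)^\top+O(\eta_j^2\|\xi^j\|^2+\eta_j\|b^j\|\|\xi^j\|).$$

By (b), the errors sum to $O(\eta_l\|\xi^l\|^2)$. The remainder $R_l$ is quadratic because (12) is linear. ∎

From now on the model starts from $c^k:=G^{-1}u$ and $b^k:=G^{-1}Jw^k$. Then $\|c^k\|\le C\varrho$ and, by Lemma 3.1, $\|b^k\|\le C\eta\varrho$. Set

$$S(\pi):=\sum_{t\ge t_k}h_tq_t\hat c_t^\top .$$

**Lemma B.2 (Reduction to the linear model).** *For all $l\ge k$ we have $r(z^l)=Gc^l+O(\varrho^2)$. If $\pi,\pi'$ agree before epoch $k$, then*

$$x^*(\pi)-x^*(\pi')=-\mathcal T\big(S(\pi)-S(\pi')\big)+O(\varrho^3).$$

*Proof.* By Lemma 3.2, the remaining iterates lie in a ball around $z^k$ on which $Dr=J+O(\varrho)$. Moreover, $\sum_{t\ge t_k}h_t\phi_t\le C\varrho$. Put $\tilde q_t:=E_{i_t}r(\hat y_t)$. Then

$$\begin{aligned}r(\hat y_t)&=r(z_t)+\chi Jw_t+O(\varrho\phi_t),\\ g_t&=J^\top\tilde q_t+O(\varrho\phi_t),\\ r(z_{t+1})&=r(z_t)-h_tG\tilde q_t+O(h_t\varrho\phi_t).\end{aligned}$$

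Together with (3), this shows that $\tilde\xi_t:=(G^{-1}r(z_t),G^{-1}Jw_t)$ satisfies (12) up to additive errors $O(h_t\varrho\phi_t)$. Their norms sum to $O(\varrho^2)$. Superposition and Lemma B.1 (b) give

$$\sup_t\|\tilde\xi_t-\xi_t\|+\sum_th_t\|\tilde q_t-q_t\|\le C\varrho^2. \tag{13}$$

This proves the first claim.

Summing the steps gives $z_t-z^k=J^\top(c_t-c^k)+O(\varrho^2)$. Lemma 3.1 and $P(z_t)=P+O(\varrho)$ give $Pw_t=O(\varrho^2)$, so $w_t=J^\top b_t+O(\varrho^2)$. Hence

$$\hat y_t-z^k=J^\top(\hat c_t-c^k)+O(\varrho^2). \tag{14}$$

Since $P\nabla r_i(z^k)=0$, a Taylor expansion of $\nabla r_i$ now yields

$$Pg_t=\mathcal T\big(\tilde q_t(\hat c_t-c^k)^\top\big)+O(\varrho^2\phi_t).$$

Multiply by $h_t$ and sum, using (13) and $\sum_th_tq_t=c^k$. We obtain

$$P(x^*(\pi)-z^k)=-\mathcal T(S(\pi))+\mathcal T\big(c^k(c^k)^\top\big)+O(\varrho^3).$$

This proves the tangential part of the second claim. For the normal part, (14) shows that the two limits differ by $O(\varrho^2)$. Both are zeros of $r$, so $J(x^*(\pi)-x^*(\pi'))=O(\varrho^3)$. ∎

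With $c:=G^{-1}u$, define a linear map on $\mathbb R^{n\times n}$ by

$$\mathcal A_{G,u}(W):=W\circ uu^\top+(W\circ G)u\,c^\top-DQ(c)[(W\circ G)u].$$

**Lemma B.3 (Expansion over a window).** *In the setting of Proposition 3.4 (b), let $\varepsilon:=N^3\eta+\beta^m$, and let primes refer to $\pi'$. Then*

$$c^{k+N}-c'^{k+N}=\eta^2(\Delta\circ G)u+O(\varepsilon\eta^2\varrho),\qquad b^{k+N}-b'^{k+N}=O(\varepsilon\eta\varrho), \tag{15}$$

*and*

$$S(\pi)-S(\pi')=-\eta^2\mathcal A_{G,u}(\Delta)+O(\varepsilon\eta^2\varrho^2).$$

*Proof.* All sums below run over the window $t_k\le s,t<t_{k+N}$. Unrolling (12) gives

$$\hat c_t=c+\chi\beta^{t-t_k}b^k-\sum_{s<t}(1-\chi\beta^{t-s})h_sq_s .$$

By Lemma B.1 (b), it follows that $\hat c_t=c+O(N\eta\varrho)$ and $q_s=E_{i_s}u+O(N\eta\varrho)$. By (5), $h_s=\eta+O(N\eta^2)$. Therefore

$$\hat c_t-c=\chi\beta^{t-t_k}b^k-\eta\sum_{s<t}(1-\chi\beta^{t-s})E_{i_s}u+O(N^2\eta^2\varrho).$$

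Insert this expansion into

$$q_t=E_{i_t}u+E_{i_t}G(\hat c_t-c),\qquad q_t\hat c_t^\top=q_tc^\top+E_{i_t}u(\hat c_t-c)^\top+O(N^2\eta^2\varrho^2),$$

then multiply by $h_t$ and sum. The term $\sum_th_tE_{i_t}u$ does not depend on the order. The orders agree in the first $m$ epochs, so the terms containing $b^k$ differ by $O(\beta^m\eta^2\varrho)$ in the first sum and by $O(\beta^m\eta^2\varrho^2)$ in the second. Using $E_iYE_j=Y_{ij}e_ie_j^\top$ for $Y=G$ and $Y=uu^\top$, we find

$$\begin{aligned}\sum_th_t(q_t-q_t')&=-\eta^2(\Delta\circ G)u+O(\varepsilon\eta^2\varrho),\\ \sum_th_t\big(q_t\hat c_t^\top-q_t'\hat c_t'^\top\big)&=-\eta^2\big[(\Delta\circ G)u\,c^\top+\Delta\circ uu^\top\big]+O(\varepsilon\eta^2\varrho^2).\end{aligned} \tag{16}$$

The first line gives the estimate for $c$ in (15). Next,

$$b^{k+N}-b'^{k+N}=\sum_s\beta^{t_{k+N}-s}h_s(q_s-q_s').$$

Here $q_s-q_s'$ is $O(N\eta\varrho)$ in the last $m$ epochs and $O(\varrho)$ before. This completes (15).

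After the window the orders coincide, so Lemma B.1 (c) applies to both with the same form $R_{k+N}$. By (L1), $\|\Delta\|\le CN$. Using (15) and $c^{k+N},c'^{k+N}=c+O(N\eta\varrho)$, we see that the two tails differ by

$$\eta^2DQ(c)[(\Delta\circ G)u]+O(\varepsilon\eta^2\varrho^2).$$

Adding the second line of (16) finishes the proof. ∎

## Appendix C. Proof of Proposition 3.4

Lemma B.1 (c) gives $S(\pi)-S(\pi')=O(\eta\varrho^2)$. So (a) follows from Lemma B.2 and (5).

The map $\mathcal A_{G,u}$ is quadratic in $u$. Hence (b) follows from Lemmas B.2 and B.3 and from (5), with

$$\mathcal B_kW:=\mathcal T\big(\mathcal A_{G,u/\varrho}(W)\big).$$

For (c), recall that $\tau_k=o(1)$ when $\bar\pi$ is aligned. Thus $\mathcal B_k=\bar{\mathcal B}+o(1)$, where $\bar{\mathcal B}:=\mathcal T_{\bar x}\bar{\mathcal A}$ and $\bar{\mathcal A}:=\mathcal A_{\bar G,\bar v}$. For $G=\bar G$ and $c=\bar v/\mu_1$, the integral defining $Q$ gives

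$$DQ(c)[y]=\bar G(\bar G+\mu_1I)^{-1}yc^\top+\mu_1cy^\top(\bar G+\mu_1I)^{-1}.$$

Consequently,

$$\bar{\mathcal A}(W)=W\circ\bar v\bar v^\top+a\bar v^\top-\bar va^\top,\qquad a:=(\bar G+\mu_1I)^{-1}(W\circ\bar G)\bar v .$$

The space $\mathcal W\circ\bar v\bar v^\top$ contains all skew-symmetric matrices, so $\bar{\mathcal A}$ maps $\mathcal W$ into it.

We show that $\bar{\mathcal A}$ is injective. If $\bar{\mathcal A}(W)=0$, then $W_{ij}=a_j/\bar v_j-a_i/\bar v_i$. This gives $(W\circ\bar G)\bar v=(\bar G-\mu_1I)a$. By the definition of $a$, the left side also equals $(\bar G+\mu_1I)a$. Hence $a=0$ and $W=0$. Comparing dimensions, we get $\bar{\mathcal A}\mathcal W=\mathcal W\circ\bar v\bar v^\top$, and so $\bar{\mathcal B}\mathcal W=\mathcal V(\bar x)$.

For (d), write one step of (12) as $\xi_{t+1}=(H_0+h_tH_{i_t})\xi_t$, where $H_0=\operatorname{diag}(I,\beta I)$ and $\|H_i\|\le C$. Multiply out these products over the window. The part of $\xi_t$ containing exactly $j$ step size factors has degree at most $j$ in the permutations. Since $\|H_0\|\le1$, its norm is at most $C(CN\eta)^j\varrho$.

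By Lemma B.1 (c), $S$ is the sum of $h_tq_t\hat c_t^\top$ over the window plus a fixed bounded quadratic form in $\xi^{k+N}$. Therefore $S=\sum_jS_j$, where $S_j$ has degree at most $j$ and

$$\|S_j\|\le C(j+1)(C\eta^{1/2})^j\varrho^2 .$$

Truncating at $D\ge2A+4$ leaves an error of at most $C_A\eta^A\kappa_k$. Lemma B.2 and (5) transfer this approximation to $x^*$. ∎

## Appendix D. Proof of Proposition 5.1

There are countably many cylinders. So it suffices to fix $\bar\pi\in\Omega^*$ and to show that almost every order in $\mathcal Z_{k_0}$ is aligned when $k_0$ is large.

*Step 1: The exceptional event.* Suppose that $\tau_k\le1$ for some $k\ge k_0$ along $\pi\in\mathcal Z_{k_0}$. By (6), this inequality persists. The vector $v(x^*(\pi))$ is close to $\pm\bar v$, so the tangent of the angle to it stays below $2$. Applying (6) with $\pi$ as the reference order shows that $\pi$ is aligned. It remains to prove that

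$$\mathcal E:=\{\pi\in\mathcal Z_{k_0}:\tau_k>1\text{ for all }k\ge k_0\}$$

has probability zero.

Let $g:=(\mu_2-\mu_1)/8$. On $\mathcal E$, the Rayleigh quotient of $\bar G$ at $r(z^l)$ is at least $\mu_1+4g$. So (4) gives

$$\varrho_{l+1}\le(1-(\mu_1+3g)\eta_l)\varrho_l,\qquad l\ge k_0. \tag{17}$$

*Step 2: Some reordering excites the slowest mode.* Suppose that $\bar v^\top(\Delta_a\circ\bar G)y=0$ for all $a$. Since $\mathcal W$ contains the skew-symmetric matrices,

$$\bar G_{ij}(\bar v_iy_j-\bar v_jy_i)=0\qquad\text{for all }i,j.$$

The graph of nonzero entries of $\bar G$ is connected. Otherwise, restricting $\bar v$ to one component would give a second eigenvector for $\mu_1$. Hence $y_i/\bar v_i$ is constant, and $y\in\mathbb R\bar v$.

By compactness, there is $c_1>0$ such that $\tau_k>1$ implies

$$|\bar v^\top(\Delta_a\circ\bar G)u|\ge2c_1\varrho\qquad\text{for some }a.$$

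Fix permutations before epoch $k$ for which $\tau_k>1$, and choose such an index $a$. Let $\pi$ and $\pi'$ continue with the test words $\sigma_a$ and $\sigma_a'$, of length $N=2m+1$, followed by an arbitrary common future. We claim that $\pi$ and $\pi'$ cannot both lie in $\mathcal E$.

*Step 3: The difference decays slowly.* From epoch $k+N$ on, the difference $(\check c^l,\check b^l)$ of the two linear models solves (12). Let $\check c^l_\perp$ be the component of $\check c^l$ orthogonal to $\bar v$, and define

$$\Lambda_l:=|\langle\bar v,\check c^l\rangle|-\theta\|\check c^l_\perp\|-C_1\eta_l\|\check b^l\|,\qquad\theta\in(0,1].$$

Lemma B.1 (a) and $G=\bar G+o(1)$ give

$$\begin{aligned}\Lambda_{l+1}\ge{}&(1-\mu_1\eta_l-o(\eta_l))\,|\langle\bar v,\check c^l\rangle|-\theta(1-\mu_2\eta_l+o(\eta_l))\,\|\check c^l_\perp\|\\&-(C+C_1\beta+o(1))\,\eta_l\|\check b^l\|,\end{aligned}$$

where $C$ does not depend on $\theta$ or $C_1$. Choose $C_1:=2C/(1-\beta)$. Then, for large $k_0$,

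$$\Lambda_{l+1}\ge(1-(\mu_1+g)\eta_l)\Lambda_l .$$

Take $\theta$ small, then $m$ large, and then $k_0$ large. By (7), (15), and Step 2, we have $\Lambda_{k+N}\ge c_1\eta^2\varrho$. With $s_l:=\sum_{j=k+N}^{l-1}\eta_j$, it follows that

$$\|\check c^l\|\ge c_1\eta^2\varrho\,e^{-(\mu_1+2g)s_l}.$$

If both orders were in $\mathcal E$, then (17) and Lemma B.2 would give

$$\|\check c^l\|\le C\varrho\,e^{-(\mu_1+3g)s_l}+C\varrho^2 .$$

Choose $l$ with $\eta^4\le e^{-gs_l}\le\eta^3$. The two bounds imply

$$c_1\eta^2\le C\eta^3+C\varrho\,\eta^{-4(\mu_1+2g)/g},$$

which contradicts (5) for large $k_0$. This proves the claim.

*Step 4: Conclusion.* Let $\mathcal F_k$ be generated by the permutations before epoch $k$. If $\tau_k\le1$, then $\mathbb P(\mathcal E\mid\mathcal F_k)=0$. Otherwise, for each future, at least one word of length $N$ leads outside $\mathcal E$. In both cases

$$\mathbb P(\mathcal E\mid\mathcal F_k)\le1-(n!)^{-N}\qquad\text{for all }k\ge k_0 .$$

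By Lévy's zero–one law, the left side converges almost surely to the indicator of $\mathcal E$. Hence $\mathbb P(\mathcal E)=0$. ∎
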